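# Minimax Tests for Multivariate Relative Effects with Missing Data: Lower Bounds and the Cost of Available-Case Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate ordinal outcomes with missing values can be compared between two treatments by Wald-type and ANOVA-type rank tests built on available-case estimates of the relative effects. We determine how much sample size any other test can save against alternatives separated from the null in Euclidean distance. Data are missing completely at random, and their joint distribution is arbitrary. The dimension $d$ and the pattern proportions stay fixed as the sample grows, and all rates are sharp up to constants depending only on the error probabilities.

For every missing pattern we express the minimax sample size as the value of a matrix optimization problem and give a rank test that attains it. The ANOVA-type test is rate optimal under treatment-level, monotone or independent missingness. Its largest loss is of order $d^{1/4}$ over balanced patterns and $d^{1/2}$ over all patterns. For the Wald-type test the orders are $d^{1/2}$ and $d$. The minimax lower bound holds at every sample size, and in a row-and-column design a simple cross-product test attains it in finite samples.

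**Keywords:** Multivariate two-sample problem; Nonparametric relative effect; Missing data; Minimax testing; Rank test

## 1. Introduction

Questionnaires in medical and behavioural studies produce many ordinal responses per subject, and some are usually missing. Means are not meaningful on such scales, so treatments are often compared through Wilcoxon–Mann–Whitney relative effects. A global test then has to combine variables that are dependent in an unknown way and were recorded on different, overlapping sets of subjects.

Brunner and Munzel [1] treated one relative effect for two independent samples. Brunner et al. [2] treated a vector of effects, and Konietschke et al. [3] treated incomplete pairs. Cui and Harrar [4] allowed any subset of the $2d$ measurements on a subject to be missing. They estimate each effect from all of its available cases and form Wald-type and ANOVA-type statistics. They also suggest that weights using the correlations could be more accurate. Related procedures for repeated measures are due to Rubarth et al. [5] and Dobler et al. [6].

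Less is known about optimality. Romero-Madroñal et al. [7] compare available-case and complete-case Wald tests and find that the better choice depends on unknown quantities. Tests for high-dimensional means under unequal missing patterns are studied in [8]. For estimation, Berrett [9] gives local efficiency bounds under non-monotone patterns, and Ma et al. [10] give minimax bounds for mean vectors. For a Gaussian vector with known covariance, the minimax testing rate is due to Baraud [11] and Laurent et al. [12]. We know of no earlier minimax testing rate for an arbitrary missing pattern under unrestricted dependence.

The present paper finds this rate and uses it to measure how far the tests of [4] can be improved. We work with Euclidean separation, fixed dimension and fixed pattern proportions. The main result, Theorem 6.1, gives the exact order of the largest possible improvement in three classes of missing patterns. The key step is an inequality showing that the work of testing each variable may be distributed freely over the pairs of subjects on whom it was observed. Available-case pooling corresponds to the uniform distribution, which can be far from the best.

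Section 2 presents an example, and Section 3 sets out the model. Section 4 contains the asymptotic theory and the lower bound. Four tests are analysed in Section 5, and the efficiency losses are determined in Section 6. Section 7 concludes. The longer proofs are in the Appendix.

## 2. Motivating Example

In a split questionnaire design [13], each subject answers only some of the items. Arrange $d=k^2$ items in a $k\times k$ array. Make $2k$ forms, one for each row and one for each column, and give each form to $t$ subjects before and after an intervention. All items are answered equally often, and all subjects answer equally many items.

Table 1 shows how many subjects are needed to detect every vector of relative effects at Euclidean distance at least $\varepsilon$ from the null, as $\varepsilon\to0$. The entries are derived in Section 6.

**Table 1.** Order of the required number of subjects, multiplied by $\varepsilon^2$.

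| Design | Best test | ANOVA-type | Wald-type |
|---|---|---|---|
| Complete data | $d$ | $d$ | $d^{3/2}$ |
| Rows and columns | $d$ | $d^{5/4}$ | $d^{3/2}$ |
| Rows and columns, plus $2t$ complete cases | $d$ | $d^{3/2}$ | $d^{2}$ |

Observing only $\sqrt d$ of the $d$ items on each subject thus costs the best test only a constant factor. The ANOVA-type test loses a factor $d^{1/4}$.

To see why, think of the pooled error as the average of an error vector $e'$ from the row forms and an error vector $e''$ from the column forms. The ANOVA-type statistic involves $\|e'\|^2+\|e''\|^2+2\langle e',e''\rangle$. When the items are strongly correlated, the two squares fluctuate on the scale $d^{3/4}/t$. The cross term fluctuates at most on the scale $d^{1/2}/t$, whatever the dependence, because no two items share both a row and a column.

## 3. Statistical Model and Hypothesis

Let $P$ be an arbitrary distribution of $(X_1,X_2)\in\mathbb R^d\times\mathbb R^d$, where $X_g$ is the response in treatment group $g$. Let $c(x)=0,\frac12,1$ for $x<0$, $x=0$, $x>0$. The normalized marginal distribution functions and the relative effects are
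$$F_g^{(l)}(x)=E\,c(x-X_g^{(l)}),\qquad p^{(l)}=\int F_1^{(l)}\,dF_2^{(l)} .$$
With $\delta=\delta(P)=p-\frac12\mathbf 1_d$, the hypothesis is $H_0:\delta=0$.

A *design* consists of $n$ subjects and sets $T_{gi}\subseteq\{1,\dots,d\}$, the variables observed on subject $i$ in group $g$. Put
$$S_{gl}=\{i:l\in T_{gi}\},\qquad m_{gl}=|S_{gl}|,$$
and assume $m_{gl}\ge1$. Let $E_{gi}$ be the $|T_{gi}|\times d$ matrix that selects the coordinates in $T_{gi}$. Terms with empty $T_{gi}$ are omitted throughout.

The design is replicated $t$ times. That is, $(X_{1iu},X_{2iu})$, $i\le n$, $u\le t$, are independent with law $P$, and we observe the vectors $E_{gi}X_{giu}$. The case $t=1$ covers every finite data layout. Limits are taken as $t\to\infty$ with the design fixed, and $P=P_t$ may vary with $t$.

We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, $\circ$ for the entrywise product, and $\preceq$ for the Loewner order. Both norms are increasing on positive semidefinite matrices.

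Define the placements
$$Y_1^{(l)}=1-F_2^{(l)}(X_1^{(l)}),\qquad Y_2^{(l)}=F_1^{(l)}(X_2^{(l)}).$$
Both lie in $[0,1]$ and have mean $p^{(l)}$. With $D_{gi}=\operatorname{diag}(\mathbf 1\{l\in T_{gi}\}/m_{gl})$, the available-case estimator has asymptotic covariance $\Psi^\circ(P)/t$, where
$$\Psi^\circ(P)=\sum_{i=1}^n\operatorname{Cov}(D_{1i}Y_1+D_{2i}Y_2).$$
Call $(P_t)$ *regular* if $\liminf_t\lambda_{\min}(\Psi^\circ(P_t))>0$. This is the eigenvalue assumption of [4].

Fix $0<\alpha\le0.1$ and $0<\beta<1/2$. A sequence of tests $\varphi=(\varphi_t)$ has *asymptotic level* $\alpha$ if $\limsup_t E_{P_t}\varphi_t\le\alpha$ along every regular null sequence. Its *detection constant* $\rho(\varphi)$ is the infimum of all $a>0$ such that
$$\liminf_t E_{P_t}\varphi_t\ge1-\beta$$
along every regular sequence with $t\|\delta(P_t)\|^2\ge a$ for all large $t$. Thus about $n\rho(\varphi)/\varepsilon^2$ subjects are needed at a small separation $\varepsilon$.

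Let $\rho^*$ be the infimum of $\rho(\varphi)$ over all tests of asymptotic level $\alpha$. The *loss* of $\varphi$ is the sample size ratio $\rho(\varphi)/\rho^*$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$ and $\beta$.

Two quantities computed from the design govern the results. The first is the *overlap matrix* $\Gamma_g$, with entries
$$\Gamma_g^{(l,r)}=\frac{|S_{gl}\cap S_{gr}|}{m_{gl}\,m_{gr}} .$$
For the second, let $\Sigma$ be positive definite and put
$$G_g(\Sigma)=\Big(\sum_{i=1}^nE_{gi}^\top(E_{gi}\Sigma E_{gi}^\top)^{-1}E_{gi}\Big)^{-1}.$$
This is the covariance of the classical generalized least squares estimator of a mean from incomplete data [14]. Define
$$\Lambda_g=\sup\{\|G_g(\Sigma)\|_F:\ \Sigma\succ0,\ \Sigma_{ll}\le1\text{ for all }l\},\qquad \Lambda=\Lambda_1+\Lambda_2 .$$
Since $G_g$ is increasing in $\Sigma$, the supremum may be restricted to matrices with unit diagonal. The available-case means have covariance $\Gamma_g\circ\Sigma$, so the Gauss–Markov theorem gives
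$$G_g(\Sigma)\preceq\Gamma_g\circ\Sigma,\qquad\Lambda_g\le\|\Gamma_g\|_F. \tag{1}$$

## 4. Asymptotic Theory

### 4.1 Effect Size Estimators

Let $\widehat F_g^{(l)}$ be the normalized empirical distribution function of all $tm_{gl}$ available values. The estimator of [4] is $\widehat p^{(l)}=\int\widehat F_1^{(l)}d\widehat F_2^{(l)}$.

Let $\widehat Y_{giu}\in\mathbb R^{|T_{gi}|}$ be the observed placements, computed with $\widehat F$ in place of $F$, and let $\widehat Y_{gi\cdot}$ be their mean over $u$. A system of *weights* $W$ consists of $d\times|T_{gi}|$ matrices $W_{gi}$ with $\sum_iW_{gi}E_{gi}=I_d$ for $g=1,2$. Define
$$\widetilde p(W)=\sum_{g,i}W_{gi}\widehat Y_{gi\cdot}-\widehat p,\qquad 
\Psi(W,P)=\sum_i\operatorname{Cov}(W_{1i}E_{1i}Y_1+W_{2i}E_{2i}Y_2).$$
The available-case weights $W_{gi}=D_{gi}E_{gi}^\top$ give $\widetilde p(W)=\widehat p$ and $\Psi(W,P)=\Psi^\circ(P)$. Writing $\Sigma_g=\operatorname{Cov}(Y_g)$, we always have
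$$\Psi(W,P)\preceq2\sum_{g,i}W_{gi}E_{gi}\Sigma_gE_{gi}^\top W_{gi}^\top. \tag{2}$$

### 4.2 Asymptotic Distribution

**Proposition 4.1.** *Suppose that the joint covariance matrix of $(Y_1,Y_2)$ converges along $(P_t)$. Let $\widehat W$ be weights, possibly depending on the data, that converge in probability to nonrandom weights $W$. Then*
$$\sqrt t\,\big(\widetilde p(\widehat W)-p(P_t)\big)\to N(0,\Psi)\ \text{ in distribution},\qquad\Psi=\lim_t\Psi(W,P_t).$$
*For each $i$, the sample means and covariances of $(\widehat Y_{1iu},\widehat Y_{2iu})_{u\le t}$ differ from the means and covariances of $(E_{1i}Y_1,E_{2i}Y_2)$ by $o_P(1)$.*

*Proof.* See Appendix A.1. ∎

The next proposition concerns the limiting Gaussian problem. It is essentially Propositions 1 and 2 of Laurent et al. [12], and the prior in part (b) is theirs. Put
$$C_1=\max\{2\sqrt{2/\alpha},\,24/\beta\},\qquad \kappa=(1/2-\beta)/7 .$$

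**Proposition 4.2.** *Let $Z\sim N(h,\Psi)$.*

*(a) Let $s>0$ satisfy $s\ge\|\Psi\|_F$, and put $q=\operatorname{tr}\Psi+\sqrt{2/\alpha}\,s$. If $h=0$, then $\Pr(\|Z\|^2\ge q)\le\alpha$. If $\|h\|^2\ge C_1s$, then $\Pr(\|Z\|^2\le q)\le\beta$.*

*(b) Let $\Psi\succ0$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. With independent random signs $\epsilon_j$, put*
$$h=(\kappa/\|\Psi\|_F)^{1/2}\sum_j\epsilon_j\lambda_je_j .$$
*Then $\|h\|^2=\kappa\|\Psi\|_F$, and the average power of any test exceeds its size by at most $\kappa/2$.*

*Proof.* (a) The variable $\|Z\|^2$ has mean $\operatorname{tr}\Psi+\|h\|^2$ and variance $2\|\Psi\|_F^2+4h^\top\Psi h\le2s^2+4s\|h\|^2$. Chebyshev's inequality bounds the two probabilities by $\alpha$ and by $8/C_1^2+16/C_1\le\beta$.

(b) Under $h=0$, the likelihood ratio of the mixture has second moment $\prod_j\cosh(\kappa\lambda_j/\|\Psi\|_F)\le e^{\kappa^2/2}$. The total variation distance is therefore at most $\frac12(e^{\kappa^2/2}-1)^{1/2}\le\kappa/2$. ∎

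### 4.3 Lower Bounds

The first bound applies to every test at every sample size. Let $\pi_0=(1+\kappa)/\{2(1-6\kappa)\}$. Then $\pi_0<1-\beta$, because $(1-\beta)(1-6\kappa)\ge\frac12+\kappa$.

**Theorem 4.1.** *For every design there is a Gaussian null distribution $P_0$ with the following property. For every $t\ge1$, any test of size at most $1/2$ at $P_0$ has power at most $\pi_0$ at some Gaussian $P$ with*
$$t\|\delta(P)\|^2\ge\kappa\Lambda/96 .$$
*Moreover, $\rho^*\ge\kappa\Lambda/96$.*

*Proof.* See Appendix A.2. ∎

Stronger bounds hold if the weights are chosen in advance. Fix nonrandom weights $W$ that do not depend on $t$. A *plug-in test* based on $W$ has the form
$$\varphi_t=\psi\big(\sqrt t(\widetilde p(W)-\tfrac12\mathbf 1_d),\ \widehat\Psi\big).$$
Here $\widehat\Psi-\Psi(W,P_t)\to0$ in probability along regular sequences. The function $\psi$ takes values in $[0,1]$ and, for each $\Psi\succ0$, is continuous at $(z,\Psi)$ for almost every $z$. Wald-type, ANOVA-type and maximum-type tests all have this form.

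**Theorem 4.2.** *Let $\varphi$ be a plug-in test of asymptotic level at most $1/2$.*

*(a) If it is based on $\widehat p$, then $\rho(\varphi)\gtrsim\|\Gamma_1\|_F+\|\Gamma_2\|_F$.*

*(b) For any fixed weights, $\rho(\varphi)\gtrsim(\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_2)/\sqrt n$.*

*Proof.* See Appendix A.3. ∎

## 5. Test Statistics

### 5.1 Wald-type and ANOVA-type Statistics

Let $\widehat\delta=\widehat p-\frac12\mathbf 1_d$ and $\widehat\Psi^\circ=\widehat V/n$, where $\widehat V$ is the covariance estimator of [4]. Each entry of $\widehat\Psi^\circ$ is a fixed linear combination of sample covariances of empirical placements. By Proposition 4.1, applied along subsequences, $\widehat\Psi^\circ-\Psi^\circ(P_t)\to0$ in probability. The Wald-type test $\varphi_W$ rejects when
$$t\,\widehat\delta^\top(\widehat\Psi^\circ)^{-1}\widehat\delta\ge\chi^2_{d,\alpha},$$
and the ANOVA-type test $\varphi_A$ rejects when
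$$t\|\widehat\delta\|^2\ge\operatorname{tr}(\widehat\Psi^\circ)\,\chi^2_{\widehat\nu,\alpha}/\widehat\nu,\qquad
\widehat\nu=(\operatorname{tr}\widehat\Psi^\circ)^2/\|\widehat\Psi^\circ\|_F^2 .$$
Here $\chi^2_{\nu,\alpha}$ is the upper $\alpha$-quantile.

**Theorem 5.1.** *For every design,*
$$\rho(\varphi_W)\asymp\sqrt d\,\big(\|\Gamma_1\|_{op}+\|\Gamma_2\|_{op}\big),\qquad
\rho(\varphi_A)\asymp\|\Gamma_1\|_F+\|\Gamma_2\|_F .$$

*Proof.* See Appendix A.4. ∎

By Theorem 4.2(a), the ANOVA-type test already has the best rate among plug-in tests based on $\widehat p$.

### 5.2 A Rate Optimal Statistic

Let $\widehat\Omega_{gi}$ be the sample covariance matrix of $(\widehat Y_{giu})_{u\le t}$ plus $\frac12I$. Define
$$\widehat G_g=\Big(\sum_iE_{gi}^\top\widehat\Omega_{gi}^{-1}E_{gi}\Big)^{-1},\qquad
\widehat W_{gi}=\widehat G_gE_{gi}^\top\widehat\Omega_{gi}^{-1}.$$
Let $\widehat\Psi$ be the sum over $i$ of the sample covariance matrices of $(\widehat W_{1i}\widehat Y_{1iu}+\widehat W_{2i}\widehat Y_{2iu})_{u\le t}$. The test $\varphi_G$ rejects when
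$$t\,\|\widetilde p(\widehat W)-\tfrac12\mathbf 1_d\|^2\ \ge\ \operatorname{tr}\widehat\Psi+2\sqrt{2/\alpha}\,\big(\|\widehat G_1\|_F+\|\widehat G_2\|_F\big).$$
It uses only ranks. It requires neither complete cases nor the value of $\Lambda$.

**Theorem 5.2.** *For every design, $\varphi_G$ has asymptotic level $\alpha$ and $\rho(\varphi_G)\le2C_1\Lambda$. Both statements remain true if nonregular sequences are allowed. Consequently,*
$$\rho^*\asymp\Lambda_1+\Lambda_2 .$$

*Proof.* Take any sequence $(P_t)$. By passing to subsequences, we may assume that the covariance matrix of $(Y_1,Y_2)$ converges, and that $\sqrt t\,\delta(P_t)$ either converges to some $h$ or diverges in norm.

Let $\Sigma_g$ be the limit of $\operatorname{Cov}(Y_g)$, and put $\Omega_g=\Sigma_g+\frac12I$. This matrix is positive definite, with diagonal entries at most $3/4$. By Proposition 4.1, in probability,
$$\widehat G_g\to G_g:=G_g(\Omega_g),\qquad \widehat W_{gi}\to W_{gi}:=G_gE_{gi}^\top(E_{gi}\Omega_gE_{gi}^\top)^{-1},\qquad\widehat\Psi\to\Psi .$$
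Since $\Sigma_g\preceq\Omega_g$ and $\sum_iW_{gi}E_{gi}\Omega_gE_{gi}^\top W_{gi}^\top=G_g$, inequality (2) gives $\Psi\preceq2(G_1+G_2)$. Hence
$$\|\Psi\|_F\le s:=2(\|G_1\|_F+\|G_2\|_F),\qquad 0<s\le2\Lambda .$$

If $\sqrt t\,\delta(P_t)$ diverges, the test rejects with probability tending to one. Otherwise the statistic converges in law to $\|Z\|^2$ with $Z\sim N(h,\Psi)$, and the critical value converges to the $q$ of Proposition 4.2(a). That proposition and the portmanteau theorem give the level and the power. The last claim follows from Theorem 4.1. ∎

### 5.3 A Cross-Product Statistic for Small Samples

The test $\varphi_G$ estimates covariance matrices and may need a large $t$. In designs like that of Section 2, this can be avoided. The next result is nonasymptotic, and "subjects" refers to the whole sample.

Split the subjects into two classes. Two distinct variables are *linked* in a class if both belong to $T_{1i}\cup T_{2i}$ for some subject $i$ of that class.

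**Assumption 5.1.** In each class, every variable is observed on at least $m\ge2$ subjects in each group and is linked to fewer than $k$ other variables. No two variables are linked in both classes.

Let $\widehat\delta'^{(l)}$ be the average of $c(X_{2j}^{(l)}-X_{1i}^{(l)})-\frac12$ over all pairs of distinct subjects $i,j$ of the first class for which these values are observed. Define $\widehat\delta''$ in the same way from the second class.

**Theorem 5.3.** *Under Assumption 5.1, the test that rejects when $\langle\widehat\delta',\widehat\delta''\rangle\ge\sqrt{d/\alpha}/m$ has size at most $\alpha$ at every null distribution. Its power is at least $1-\beta$ whenever*
$$\|\delta\|^2\ge\frac1m\max\Big\{2\sqrt{d/\alpha},\ \sqrt{8d/\beta},\ 16k/\beta\Big\}.$$

*Proof.* Fix a class and a variable, and let $a\le b$ be the two numbers of available values. There are at least $a(b-1)$ pairs, and each subject belongs to at most $2(b-1)$ of them. The fractions $f_i$ of pairs containing subject $i$ therefore satisfy $f_i\le2/m$ and $\sum_if_i=2$. Changing subject $i$ changes the estimate by at most $f_i$. By the Efron–Stein inequality, its variance is at most $\frac14\sum_if_i^2\le1/m$.

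The vectors $\widehat\delta'$ and $\widehat\delta''$ are independent and unbiased. Let $A$ and $B$ be their covariance matrices. All entries are at most $1/m$ in absolute value, and an off-diagonal entry vanishes unless the two variables are linked in that class. Hence $\operatorname{tr}(AB)\le d/m^2$ and $\|A\|_{op},\|B\|_{op}\le k/m$. The statistic has mean $\|\delta\|^2$ and variance
$$\operatorname{tr}(AB)+\delta^\top(A+B)\delta\le d/m^2+2k\|\delta\|^2/m .$$
Chebyshev's inequality gives the size. It also bounds the type II error by $4d/(m^2\|\delta\|^4)+8k/(m\|\delta\|^2)\le\beta$. ∎

## 6. Efficiency under General Missing Patterns

We first bound $\Lambda_g$ by counting. In Proposition 6.1 and in the proofs of this section, the group index is dropped from $S_{gl}$, $m_{gl}$, $T_{gi}$, $E_{gi}$ and $\Gamma_g$.

**Proposition 6.1.** *(a) For disjoint nonempty sets of variables $B_1,\dots,B_J$,*
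$$\Lambda_g^2\ge\sum_{j=1}^J\frac{|B_j|^2}{\big|\bigcup_{l\in B_j}S_l\big|^2}.$$
*In particular, $\Lambda_g^2\ge\sum_lm_l^{-2}$ and $\Lambda_g\ge d/n$.*

*(b) For each $l$, let $(w^l_{ij})$ be any probability distribution on $S_l\times S_l$. Then*
$$\Lambda_g^2\le\sum_{i,j=1}^n\Big(\sum_{l=1}^dw^l_{ij}\Big)^2 .$$

If every $w^l$ is uniform, the right side in (b) equals $\|\Gamma_g\|_F^2$. Other choices can make it much smaller.

*Proof.* (a) Let $\Sigma$ have unit diagonal, entries $1-\eta$ between distinct variables of the same set, and zeros elsewhere, where $0<\eta<1$. Then $G=G_g(\Sigma)$ is block diagonal. For one set $B$, put $v=\mathbf 1_B/\sqrt{|B|}$ and $k_i=|T_i\cap B|$. Then
$$v^\top G^{-1}v=\frac1{|B|}\sum_{i:k_i>0}\frac{k_i}{\eta+(1-\eta)k_i}\le\frac{|\bigcup_{l\in B}S_l|}{(1-\eta)|B|}.$$
The largest eigenvalue of this block of $G$ is at least the reciprocal of the right side. Sum the squares over the sets and let $\eta\to0$.

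(b) Fix $\Sigma\succ0$ with diagonal entries at most one. Put $H_i=E_i^\top(E_i\Sigma E_i^\top)^{-1}E_i$ and $G=G_g(\Sigma)$. Then
$$\sum_iH_i=G^{-1},\qquad H_i\Sigma H_i=H_i,\qquad H_i\Sigma E_i^\top=E_i^\top .$$
Let $K_{ij}=\operatorname{diag}(w^1_{ij},\dots,w^d_{ij})$. These matrices sum to $I$. Since $K_{ij}$ is supported on $T_i\cap T_j$, we have $K_{ij}=H_i\Sigma K_{ij}\Sigma H_j$. Therefore
$$\operatorname{tr}G^2=\sum_{i,j}\operatorname{tr}(K_{ij}G^2)=\sum_{i,j}\operatorname{tr}\big[(\Sigma^{1/2}K_{ij}\Sigma^{1/2})(\Sigma^{1/2}H_jG^2H_i\Sigma^{1/2})\big].$$
The second factors satisfy
$$\sum_{i,j}\|\Sigma^{1/2}H_jG^2H_i\Sigma^{1/2}\|_F^2=\sum_{i,j}\operatorname{tr}(H_jG^2H_iG^2)=\operatorname{tr}G^2 .$$
The Cauchy–Schwarz inequality now gives
$$\operatorname{tr}G^2\le\sum_{i,j}\|\Sigma^{1/2}K_{ij}\Sigma^{1/2}\|_F^2=\sum_{i,j}\sum_{l,r}w^l_{ij}w^r_{ij}\Sigma_{lr}^2,$$
and $\Sigma_{lr}^2\le1$. ∎

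We consider three classes of designs with $d$ variables.

- **Class (a).** In each group, either the sets $S_{gl}$ are nested, or $|S_{gl}\cap S_{gr}|\le m_{gl}m_{gr}/n$ for all $l\ne r$. This covers treatment-level missingness, monotone dropout, and pattern proportions under which variables are missing independently.
- **Class (b), balanced designs.** In each group, all $m_{gl}$ are equal and every nonempty $T_{gi}$ has $k$ elements.
- **Class (c).** $n/m_{gl}\le N_0$ for all $g$ and $l$. This is the sample size assumption of [4].

**Theorem 6.1.** *For all integers $1\le k\le d$ and all $N_0\ge1$, the supremum of the loss over each class has the order given in Table 2, with upper and lower constants depending only on $\alpha$ and $\beta$.*

**Table 2.** Largest factor by which the sample size can be reduced.

| Class | $\sup\rho(\varphi_A)/\rho^*$ | $\sup\rho(\varphi_W)/\rho^*$ |
|---|---|---|
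| (a) | $1$ | $\sqrt d$ |
| (b) | $\min(k,\,d/k)^{1/2}$ | $\min(k,\sqrt d)$ |
| (c) | $\min(N_0,\sqrt d)$ | $\sqrt d\,\min(N_0,\sqrt d)$ |

In particular, the largest losses are of order $d^{1/4}$ and $d^{1/2}$ over all balanced designs, and of order $d^{1/2}$ and $d$ over all designs.

*Proof.* By Theorems 5.1 and 5.2, it suffices for the upper bounds to control $\|\Gamma\|_F/\Lambda_g$ and $\sqrt d\,\|\Gamma\|_{op}/\Lambda_g$ in each group. For the lower bounds we construct designs with the same patterns in both groups.

*Class (a).* Suppose $S_1\subseteq\dots\subseteq S_d$. Then $\Gamma^{(l,r)}=1/m_{\max(l,r)}$. Grouping the indices $2^j\le l<2^{j+1}$ gives
$$\|\Gamma\|_F^2=\sum_l\frac{2l-1}{m_l^2}\le\sum_{j\ge0:\,2^j\le d}\frac{4^{j+1}}{m_{2^j}^2}\le16\Lambda_g^2 .$$
The last step is Proposition 6.1(a) with $B_j=\{l:2^{j-1}<l\le2^j\}$. Under the other condition, $\|\Gamma\|_F^2\le\sum_lm_l^{-2}+d^2/n^2\le2\Lambda_g^2$. Since $\|\Gamma\|_{op}\le\|\Gamma\|_F$, both upper bounds follow. Complete data give $\Lambda_g=\|\Gamma\|_F=\|\Gamma\|_{op}=d/n$, so both are attained.

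*Class (b), upper bounds.* Let $m$ be the common value of the $m_l$. Exactly $dm/k$ subjects have a nonempty pattern, so Proposition 6.1(a) gives $\Lambda_g\ge\max(\sqrt d,k)/m$. The entries of $\Gamma$ lie in $[0,1/m]$, and each row sums to $k/m$. Hence $\|\Gamma\|_{op}=k/m$ and $\|\Gamma\|_F\le\sqrt{dk}/m$, which gives both bounds.

*Class (b), lower bounds.* Identify the variables with $\mathbb Z_d$. Take $2d$ subjects, whose patterns are the $d$ cyclic shifts of each of
$$\mathcal I=\{0,\dots,k-1\},\qquad \mathcal J=\{\lfloor jd/k\rfloor:0\le j<k\}.$$
Every variable lies in $k$ shifts of each kind, so $m=2k$ and $\|\Gamma\|_{op}=1/2$.

A shift of $\mathcal I$ meets a shift of $\mathcal J$ in at most $\lceil k^2/d\rceil$ points. Indeed, for integers $a$ and $j$, the condition $a\le\lfloor jd/k\rfloor<a+k$ confines $j$ to a half-open interval of length $k^2/d$. Let $w^l$ be uniform on the $k^2$ ordered pairs consisting of a shift of $\mathcal I$ and a shift of $\mathcal J$ that both contain $l$. The sums $\sum_lw^l_{ij}$ are then at most $\lceil k^2/d\rceil/k^2$, and their total is $d$. By Proposition 6.1(b),
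$$\Lambda_g^2\le d\lceil k^2/d\rceil/k^2\le2\max(d/k^2,1).$$

Let $o_{lr}$ count the shifts of $\mathcal I$ containing both $l$ and $r$. For fixed $l$, these numbers sum to $k^2$, and at most $2k$ of them are nonzero. Thus $\sum_ro_{lr}^2\ge k^3/2$. As $\Gamma^{(l,r)}\ge o_{lr}/(4k^2)$, we get $\|\Gamma\|_F^2\ge d/(32k)$. Consequently,
$$\frac{\|\Gamma\|_F}{\Lambda_g}\ge\frac{\min(k,d/k)^{1/2}}8,\qquad\frac{\sqrt d\,\|\Gamma\|_{op}}{\Lambda_g}\ge\frac{\min(k,\sqrt d)}{2\sqrt2}.$$

*Class (c), upper bounds.* We have $\|\Gamma\|_{op}\le\|\Gamma\|_F\le\operatorname{tr}\Gamma=\sum_l1/m_l$. By the Cauchy–Schwarz inequality and Proposition 6.1(a), this sum is at most $\sqrt d\,\Lambda_g$. It is also at most $N_0d/n\le N_0\Lambda_g$.

*Class (c), lower bounds.* Put $b=\lfloor\min(N_0,\sqrt d)\rfloor$. Distribute the variables over a $b\times b$ array, with at most $\lceil d/b^2\rceil\le2d/b^2$ in each cell. Take one subject for each row, one for each column, and two complete subjects. Then $m_l=4$ and $n/m_l=(b+1)/2\le N_0$.

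Let $w^l$ be the point mass at the row and column of $l$. Proposition 6.1(b) gives $\Lambda_g^2\le2d^2/b^2$. Every entry of $\Gamma$ is at least $1/8$, so
$$\|\Gamma\|_F\ge\|\Gamma\|_{op}\ge d/8\ge b\Lambda_g/(8\sqrt2).\qquad∎$$

We return to the row-and-column design of Section 2, where $n=2k$ and $d=k^2$. Proposition 6.1, with point masses in part (b), and direct counting give
$$\sqrt d/2\le\Lambda_g\le\sqrt d,\qquad\|\Gamma_g\|_F^2=d(k+1)/8,\qquad\|\Gamma_g\|_{op}=k/2 .$$
After two complete subjects are added, $\sqrt d/4\le\Lambda_g\le\sqrt d$, and both norms of $\Gamma_g$ lie between $d/8$ and $d/4$. Theorems 5.1 and 5.2 now give Table 1.

Two further conclusions hold for the row-and-column design.

- Since $\operatorname{tr}\Gamma_g/\sqrt n\asymp d^{3/4}$, Theorem 4.2(b) shows that every level-$\alpha$ plug-in test with fixed weights loses at least the order $d^{1/4}$. This includes matrix weights that borrow across variables.
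- Assumption 5.1 holds with $m=t$. By Theorems 4.1 and 5.3, the smallest uniformly detectable value of $\|\delta\|^2$ is of order $\sqrt d/t$ for every $t\ge2$, with no restriction on the size of $d$ relative to $t$.

## 7. Discussion

Under the treatment-level missingness with which Cui and Harrar begin, no test improves the worst-case sample size of their ANOVA-type test by more than a constant. Under their general patterns the improvement can be a power of $d$, even when every variable is observed equally often. Their simulations of general patterns use $d=2$, where growth in $d$ cannot be seen. Correlation-dependent weights, which they suggest, attain the optimal rate in every design. Among plug-in tests, fixed weights do not always do so.

The gap comes from the Frobenius norm, which governs testing. Squared-error estimation is governed by the trace, and $\operatorname{tr}G_g(I)=\operatorname{tr}\Gamma_g$, so the corresponding comparison shows no gap.

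The results concern worst-case power under Euclidean separation, and the constants have not been optimized. The rates for $\varphi_A$, $\varphi_W$ and $\varphi_G$ are limits with the design fixed. We leave open whether $\Lambda/t$ is attainable for small $t$ in every design, and whether the best bound in Proposition 6.1(a) always has the order of $\Lambda_g^2$.

## Appendix

The expansion in A.1 is the usual Hoeffding decomposition, used for $\widehat p$ in [3, 4]. Inner products of independent estimates, as in Section 5.3, are also a known device [16, 17]. What that section adds is the choice of the split according to the missing patterns.

### A.1 Proof of Proposition 4.1

For one variable, write
$$c(y-x)-p=\{1-F_2(x)-p\}+\{F_1(y)-p\}+R(x,y).$$
Then $|R|\le2$, and $R$ has mean zero in each argument when the other is fixed.

Consider $t^{-2}\sum_{u,v}R(X_{1iu},X_{2jv})$ for fixed $i$ and $j$. Terms whose two arguments come from the same subject contribute at most $2/t$ in total. The other terms have mean zero, and two of them are uncorrelated unless they involve the same pair of subjects. The average is therefore $O(1/t)$ in $L_2$, uniformly in $P$.

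Let $\xi_{gi}$ be the mean over $u$ of $E_{gi}(Y_{giu}-p)$, and put $\xi_g=\sum_iD_{gi}E_{gi}^\top\xi_{gi}$. Averaging the decomposition gives
$$\widehat p=p+\xi_1+\xi_2+O_P(1/t),\qquad
\widehat Y_{gi\cdot}=E_{gi}(p+\xi_{3-g})+\xi_{gi}+O_P(1/t).$$
Since $\sum_i\widehat W_{gi}E_{gi}=I$, the terms $\xi_1$ and $\xi_2$ cancel:
$$\widetilde p(\widehat W)-p=\sum_{g,i}\widehat W_{gi}\xi_{gi}+O_P(1/t).$$
The placements are bounded, so the Lindeberg theorem and Slutsky's lemma give the limit law.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_x|\widehat F_g^{(l)}(x)-F_g^{(l)}(x)|\to0$ in probability, uniformly in $P$. Empirical placements can thus be replaced by true ones in sample means and covariances. Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.1

Choose $g$ and a positive definite $\Sigma$ with unit diagonal such that $\|G_g(\Sigma)\|_F\ge\Lambda/3$. Under $P_\mu$, let
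$$X_g\sim N(\mu,\Sigma)\quad\text{and}\quad X_{3-g}\sim N(0,I)\quad\text{be independent}. \tag{3}$$
With $\Phi$ the standard normal distribution function,
$$\delta^{(l)}(P_\mu)=(-1)^g\{\Phi(\mu_l/\sqrt2)-\tfrac12\}.$$
The function $\Phi$ is concave on $[0,\infty)$, and $\Phi(1/\sqrt2)>3/4$. Hence
$$\|\delta(P_\mu)\|^2\ge\frac1{16}\sum_l\min(\mu_l^2,1)\ge\frac1{16}\Big(\|\mu\|^2-\sum_l\mu_l^4\Big). \tag{4}$$

The generalized least squares estimator is sufficient for $\mu$. Its law is $N(\mu,V)$ with $V=G_g(\Sigma)/t$. Draw $\mu$ from the prior of Proposition 4.2(b) for $V$. Then $\|\mu\|^2=\kappa\|V\|_F$, and the average power is at most $(1+\kappa)/2$.

By $V^2\preceq\|V\|_FV$ and (1),
$$E\mu_l^2=\kappa(V^2)_{ll}/\|V\|_F\le\kappa V_{ll}\le\kappa .$$
Each $\mu_l$ is a weighted sum of independent signs, so $E\mu_l^4\le3(E\mu_l^2)^2\le3\kappa E\mu_l^2$. By Markov's inequality, $\sum_l\mu_l^4\le\|\mu\|^2/2$ with prior probability at least $1-6\kappa$. On that event, (4) gives
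$$\|\delta(P_\mu)\|^2\ge\kappa\|V\|_F/32\ge\kappa\Lambda/(96t).$$
Some $\mu$ in that event has power at most $(1+\kappa)/\{2(1-6\kappa)\}=\pi_0$. This proves the first claim.

The chosen means tend to zero as $t\to\infty$. The matrix $\Psi^\circ(P_\mu)$ is continuous in $\mu$, and $\Psi^\circ(P_0)\succeq(\Gamma_{3-g}\circ I)/12\succ0$. The null and alternative sequences are therefore regular. A test of asymptotic level $\alpha$ eventually has size at most $1/2$ at $P_0$, so the bound on $\rho^*$ follows. ∎

### A.3 Proof of Theorem 4.2

Fix $g$ and $\sigma\in\{-1,1\}^d$, and use model (3) with $\Sigma=(I+\sigma\sigma^\top)/2$. For jointly standard normal variables with correlation $r$,
$$\operatorname{Cov}(\Phi(Z_1),\Phi(Z_2))=\arcsin(r/2)/(2\pi).$$
Put $\gamma=\arcsin(1/4)/(2\pi)$, which lies in $(0,1/12)$. Under $P_0$,
$$\operatorname{Cov}(Y_g)=\gamma\sigma\sigma^\top+(\tfrac1{12}-\gamma)I,\qquad\operatorname{Cov}(Y_{3-g})=\tfrac1{12}I .$$
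The two groups are independent, so
$$\Psi:=\Psi(W,P_0)\succeq\gamma M_\sigma,\qquad M_\sigma=\sum_i(W_{gi}E_{gi}\sigma)(W_{gi}E_{gi}\sigma)^\top. \tag{5}$$
Also $\Psi\succ0$, because $\operatorname{Cov}(Y_g)\succ0$ and $\sum_iW_{gi}E_{gi}=I$.

For any $h$ and all large $t$, we can choose $\mu_t\to0$ with $\sqrt t\,\delta(P_{\mu_t})=h$. This sequence is regular. By Proposition 4.1, the power along it converges to $E\psi(Z,\Psi)$ with $Z\sim N(h,\Psi)$. Proposition 4.2(b) supplies an $h$ with $\|h\|^2=\kappa\|\Psi\|_F$ for which this limit is at most $(1+\kappa)/2<1-\beta$. Thus
$$\rho(\varphi)\ge\kappa\gamma\|M_\sigma\|_F\qquad\text{for every }g\text{ and }\sigma .$$

For (a), take $\sigma=\mathbf 1_d$. The available-case weights give $M_\sigma=\Gamma_g$.

For (b), the average of $\operatorname{tr}M_\sigma$ over all $\sigma$ is
$$\sum_i\|W_{gi}E_{gi}\|_F^2\ge\sum_l\sum_{i\in S_{gl}}(W_{gi}E_{gi})_{ll}^2\ge\sum_l\frac1{m_{gl}}=\operatorname{tr}\Gamma_g .$$
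The last inequality uses $\sum_{i\in S_{gl}}(W_{gi}E_{gi})_{ll}=1$. Since $M_\sigma$ has rank at most $n$, some $\sigma$ satisfies $\|M_\sigma\|_F\ge\operatorname{tr}\Gamma_g/\sqrt n$. ∎

### A.4 Proof of Theorem 5.1

*Upper bounds.* By (2), $\Psi^\circ\preceq2\sum_g\Gamma_g\circ\Sigma_g$. The entries of $\Gamma_g$ are nonnegative, and those of $\Sigma_g$ are at most $1/4$ in absolute value. Hence, for both the Frobenius and the operator norm,
$$\|\Psi^\circ\|\le\tfrac12(\|\Gamma_1\|+\|\Gamma_2\|). \tag{6}$$

Take a regular sequence and pass to subsequences as in the proof of Theorem 5.2, so that $\Psi^\circ(P_t)\to\Psi\succ0$. If $\sqrt t\,\delta(P_t)$ diverges, both tests have power tending to one. Suppose that it converges to $h$.

The Wald-type statistic converges to a noncentral $\chi^2_d$ variable with noncentrality $h^\top\Psi^{-1}h\ge\|h\|^2/\|\Psi\|_{op}$. By Proposition 4.2(a) with identity covariance, $\|h\|^2\ge C_1\sqrt d\,\|\Psi\|_{op}$ suffices for power $1-\beta$.

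The limiting critical value of the ANOVA-type test is the upper $\alpha$-quantile of $(\operatorname{tr}\Psi)\chi^2_\nu/\nu$, where $\nu=(\operatorname{tr}\Psi)^2/\|\Psi\|_F^2\ge1$. This variable has mean $\operatorname{tr}\Psi$ and variance $2\|\Psi\|_F^2$. The quantile is therefore at most $\operatorname{tr}\Psi+\sqrt{2/\alpha}\,\|\Psi\|_F$, and $\|h\|^2\ge C_1\|\Psi\|_F$ suffices. Together with (6), this gives both upper bounds.

*Lower bound for the Wald-type test.* Use the distributions of Appendix A.3 with $\sigma=\mathbf 1_d$. By (5), $\|\Psi\|_{op}\ge\gamma\|\Gamma_g\|_{op}$. Take $h$ along a leading eigenvector of $\Psi$, with $\|h\|^2=\kappa\sqrt d\,\|\Psi\|_{op}$. The noncentrality is then $\kappa\sqrt d$. By Proposition 4.2(b) with identity covariance and rotation invariance, the limiting power is at most $\alpha+\kappa/2<1-\beta$. This holds for both $g$.

*Lower bound for the ANOVA-type test.* Its calibration is only approximate, so we must check that its asymptotic level is at most $1/2$. Theorem 4.2(a) then applies.

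Let $\zeta$ have the gamma distribution with shape $a=\nu/2\ge1/2$ and unit scale. Stirling's bound gives
$$E(\zeta-a)_+=\frac{a^ae^{-a}}{\int_0^\infty x^{a-1}e^{-x}\,dx}\ge\sqrt{\frac a{2\pi}}\;e^{-1/(12a)} .$$
The Cauchy–Schwarz inequality gives $\{E(\zeta-a)_+\}^2\le a\Pr(\zeta>a)$. Hence
$$\Pr(\chi^2_\nu>\nu)\ge e^{-1/3}/(2\pi)>0.1\ge\alpha,$$
and the limiting critical value is at least $\operatorname{tr}\Psi$.

Kwapień [15] proved that $\Pr\{f(Z)\le Ef(Z)\}\ge1/2$ for every Gaussian vector $Z$ and every convex $f$ with $f(Z)$ integrable. Apply this with $f(z)=\|z\|^2$ and $Z\sim N(0,\Psi)$. Since $\|Z\|^2$ has a continuous distribution, the limiting size is at most $1/2$. ∎
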